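\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\he}{\hat{\varepsilon}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\RMS}{\mathrm{RMS}}

\begin{document}
\begin{frontmatter}

\title{Unbiased Estimation of Classification Error in the Gaussian Model and the Parity of the Dimension}
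\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a classifier and its error estimate come from the same sample, the estimate is usually biased. The Bayesian minimum mean-square-error (MMSE) error estimator is unbiased on average over a prior, but not at fixed class means. This paper asks whether any estimator of the error of linear discriminant analysis (LDA) is unbiased at all class means. In the Gaussian model with known covariance, one exists if and only if the dimension $p$ is even and the threshold of the discriminant is zero, whatever the sample sizes. We give it in closed form and find the exact bias of the same formula in odd dimension. Every unbiased estimator has infinite root-mean-square (RMS) error. The RMS needed to bring the bias below $\tau$ grows at most polylogarithmically in $1/\tau$ for even $p$, and as a power, whose exponent we determine, for odd $p$. Nevertheless, clipping the formula to $[0,1]$ gives a practical estimator. For a balanced sample of size $n$ and all class means, its bias is at most $(e^2/n)^{p/2}$ and, for $p\ge5$, its RMS is at most $0.73/\sqrt n+2.4/n$. For Fisher's rule with pooled sample covariance and zero threshold, no unbiased estimator exists in any dimension.
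\end{abstract}

\end{frontmatter}

\section{Introduction}

A classifier is of little use without a reliable figure for its error $\e$. With a small sample $S_n$, that figure $\he$ has to be computed from the training data. At a fixed parameter $\bmu$ of the feature-label distribution, it is judged by
\begin{equation}
\Bias[\he|\bmu]=E[\he-\e|\bmu],\qquad \RMS[\he|\bmu]=\sqrt{E[(\he-\e)^2|\bmu]},
\end{equation}
where expectations are over the sampling distribution.

Removing the bias is an old aim in linear discriminant analysis (LDA). For the Gaussian model with known covariance, John \cite{John} and Moran \cite{Moran} derived the expected error, and Sorum \cite{Sorum} compared estimators. Leave-one-out \cite{LM} is unbiased for a classifier trained on one point fewer, which is not the classifier in hand. For unknown covariance, McLachlan \cite{McL} constructed an asymptotically unbiased estimator, and later work treats a dimension that grows with the sample size \cite{Tonda,Wat}. These corrections remove finitely many terms of an asymptotic expansion of the bias.

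The Bayesian MMSE error estimator of Dalton and Dougherty \cite{DD} is exactly unbiased in another sense: its bias averages to zero over the prior. Zollanvari and Dougherty \cite{ZD} compared the two senses for LDA with known covariance. Under their double-asymptotic conditions the unconditional RMS vanishes, whereas the conditional RMS reduces to the absolute conditional bias, which in general does not. In their Table~1, the sample size needed to control the conditional RMS grows almost linearly with the dimension, even for a prior centered at the true means.

Does this conditional bias belong to the Bayesian estimator or to the problem? That is, can any estimator have zero bias at every $\bmu$? We show that the answer depends on the parity of the dimension. We then determine what a small bias costs in RMS, and we give a bounded estimator whose bias falls below every power of $1/n$ as the dimension and sample size grow.

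The nearest earlier impossibility results known to us concern a one-dimensional comparison. The mean of the population selected as the better of two normal populations has no unbiased estimator \cite{PR}; see \cite{SL} for a recent treatment by entire functions. The connection between unbiased estimation and inverting Gaussian smoothing goes back to Kolmogorov \cite{Kol}. It is also known that, without an unbiased estimator, a vanishing bias can force an unbounded variance \cite{DS,LB}. Finally, doubly noncentral $F$ distributions, which describe the expected LDA error, simplify for even degrees of freedom \cite{Price}. We know of no earlier exactly unbiased estimator of the LDA error, and of no earlier observation that its existence depends on parity.

We use the model of \cite{ZD}. The sample consists of $n_i\ge1$ independent points from $\Pi_i=N(\bmu_i,\bS)$ in $\mathbb R^p$, for $i=0,1$, with $n=n_0+n_1$ and $\bmu=(\bmu_0,\bmu_1)$. Except in Section~\ref{sec:unknown}, $\bS$ is known. With sample means $\bar\x_0,\bar\x_1$, Anderson's statistic is
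\begin{equation}
W=\Big(\x-\frac{\bar\x_0+\bar\x_1}{2}\Big)^T\bS^{-1}(\bar\x_0-\bar\x_1),\label{W}
\end{equation}
and $\x$ is assigned to class 1 when $W\le c$. The true error is $\e=\alpha_0\e_0+\alpha_1\e_1$, where
\[
\e_0=P(W\le c\,|\,S_n,\x\in\Pi_0),\qquad \e_1=P(W>c\,|\,S_n,\x\in\Pi_1),
\]
and the class probabilities $\alpha_0,\alpha_1>0$ are known. The threshold $c$ is any fixed number. For the choice $c=\log(\alpha_1/\alpha_0)$ made in \cite{ZD}, $c=0$ means equally likely classes.

An \emph{estimator} is a real function of $S_n$ that is integrable for every $\bmu$. It is \emph{unbiased} if its bias is zero for every $\bmu$. Estimators of $\e_i$ are assessed against $\e_i$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\delta$ for the Mahalanobis distance between $\bmu_0$ and $\bmu_1$, and $\hd$ for that between $\bar\x_0$ and $\bar\x_1$. Also,
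\[
\sigma^2=\frac1{n_0}+\frac1{n_1},\qquad \lambda=\frac{\delta^2}{2\sigma^2},\qquad N_i=n_i^2\sigma^2 .
\]
For a balanced sample ($n_0=n_1$), $N_0=N_1=n$.

\section{The Estimator $\he^U$ and Its First Moment}

For $c\le0$, define
\begin{equation}
\he_0^U=\frac1{2\pi\ii}\int_{1/2-\ii\infty}^{1/2+\ii\infty}
e^{-\zeta(1-\zeta)\hd^2/2}\,\exp\Big(\frac{c\,\zeta}{1+\zeta/n_0}\Big)\Big(1+\frac\zeta{n_0}\Big)^{p-1}\frac{d\zeta}{\zeta}.\label{def}
\end{equation}
For $c\ge0$, define $\he_1^U$ by replacing $n_0$ with $n_1$ and $c$ with $-c$. For $c=0$ both are defined, and we put $\he^U=\alpha_0\he_0^U+\alpha_1\he_1^U$. In this case the integral is a finite sum (see the Appendix):
\begin{equation}
\begin{aligned}
\he_i^U&=\sum_{k=0}^{p-1}\binom{p-1}{k}\frac{\Phi^{(k)}(-\hd/2)}{(n_i\hd)^k}\\
&=\Phi\Big(-\frac\hd2\Big)+\phi\Big(\frac\hd2\Big)\sum_{j=0}^{p-2}\frac{\He_j\big((n_i+\frac12)\hd\big)}{(n_i\hd)^{j+1}}.
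\end{aligned}\label{closed}
\end{equation}
Here $\He_j=(-1)^j\phi^{(j)}/\phi$ are the Hermite polynomials. Given $\hd$, their three-term recurrence evaluates (\ref{closed}) in $O(p)$ operations. The term $k=0$ is the plug-in estimator, and the term $k=1$ is the familiar correction for estimating the means, which appears in \cite{McL}.

The following theorem gives the bias exactly. All proofs are in the Appendix.

\begin{theorem}\label{t1}
Let $c\le0$ and $Q(s)=\sigma^2s^2+(s/n_0-1)(s/n_1+1)$. Then $\sup_{\bmu}E[|\he_0^U|\,|\bmu]<\infty$ and
\begin{equation}
\Bias[\he_0^U|\bmu]=-\frac{\sin(\pi p/2)}{\pi}\int_{n_0}^\infty
\exp\Big(cs-\lambda-\lambda\frac{(1-s/n_0)^2}{Q(s)}\Big)\frac{ds}{s\,Q(s)^{p/2}}.\label{bias}
\end{equation}
Hence $\he_0^U$ is unbiased for even $p$. For odd $p$,
\begin{equation}
0<|\Bias[\he_0^U|\bmu]|\le\frac{e^{-\lambda}}{\pi p}\,N_0^{-p/2}.\quad\blacksquare\label{oddbias}
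\end{equation}
\end{theorem}

The result for class 1 follows by exchanging the classes. For example, when $p=2$ and $c=0$, the estimator $\Phi(-\hd/2)+\phi(\hd/2)/(n_i\hd)$ is exactly unbiased for $\e_i$ at every sample size. In odd dimension the bias is optimistic for $p=1,5,9,\ldots$ and pessimistic for $p=3,7,11,\ldots$

\section{Existence of an Unbiased Estimator}

No other construction succeeds where Theorem~\ref{t1} fails.

\begin{theorem}\label{t2}
Let $n_0,n_1,p\ge1$.
\begin{enumerate}
\item[(a)] $\e_0$ has an unbiased estimator if and only if $p$ is even and $c\le0$. Likewise, $\e_1$ has one if and only if $p$ is even and $c\ge0$.
\item[(b)] $\e$ has an unbiased estimator if and only if $p$ is even and $c=0$.
\item[(c)] Let $p$ be even, $c=0$ and $r\ge1$. For every $\bmu$, $\he^U$ minimizes $E[|\he-\e|^r|\bmu]$ among unbiased estimators, and the minimum is finite if and only if $r<p/(p-1)$. In particular, every unbiased estimator has infinite RMS. $\blacksquare$
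\end{enumerate}
\end{theorem}

The parity has a geometric source. Add the test point to the sample, and condition on the means of the enlarged sample. The test point is then classified correctly when a Gaussian vector falls in a certain ball. The squared radius of that ball is an affine function of $t$, the squared distance between the enlarged means. If an unbiased estimator exists, the probability of the ball must be an entire function of $t$. But the volume of a ball is an entire function of its squared radius only in even dimension.

By (b) and (c), no bounded estimator of $\e$ is unbiased, whatever $p$ and $c$ are. This covers the Bayesian MMSE estimator under any prior, as well as cross-validation and the usual bootstrap estimators.

\section{Bias Reduction and RMS}

Throughout this section $c=0$.

\subsection{The Cost of a Vanishing Bias}

Let $\mathcal R(\tau)$ be the infimum of $\sup_{\bmu}\RMS[\he|\bmu]$ over all estimators of $\e$ with $\sup_{\bmu}|\Bias[\he|\bmu]|\le\tau$. The next theorem shows that parity also matters among estimators of finite RMS.

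\begin{theorem}\label{t3}
Fix $p,n_0,n_1$ and let $\tau\to0$. If $p$ is even, then $\mathcal R(\tau)=O(\log^{p/2}(1/\tau))$. If $p$ is odd, then
\begin{equation}
\mathcal R(\tau)=\tau^{-\gamma+o(1)},\qquad \gamma=\frac{\max(n_0,n_1)}{(n+1)\min(n_0,n_1)}.\quad\blacksquare
\end{equation}
\end{theorem}

For a balanced sample the exponent is only $1/(n+1)$, so a very small bias should be affordable for either parity. We now give explicit bounds to that effect.

\subsection{The Clipped Estimator $\he^C$}

The infinite RMS in Theorem~\ref{t2} comes from samples with $\hd$ near zero. Define
\[
\he_i^C=\min\{1,\max\{0,\he_i^U\}\},\qquad \he^C=\alpha_0\he_0^C+\alpha_1\he_1^C.
\]

\begin{theorem}\label{t4}
For all $p,n_0,n_1\ge1$, all $\bmu$, and $i=0,1$,
\begin{equation}
|\Bias[\he_i^C|\bmu]|\le\Big(\frac{e^2}{N_i}\Big)^{p/2}.\label{cbias}
\end{equation}
If $p\ge5$, then also
\begin{equation}
\RMS[\he_i^C|\bmu]\le\sqrt{\frac1{2\pi}\Big(\frac1{n_i}+\frac{p-1}{(p-2)N_i}\Big)}+\frac{1.01\,(p-1)}{N_i\sqrt{(p-2)(p-4)}}.\label{crms}
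\end{equation}
The estimator $\he^C$ satisfies the averages of these bounds with weights $\alpha_i$. $\blacksquare$
\end{theorem}

For a balanced sample and every $p\ge5$, the RMS is therefore at most $0.73/\sqrt n+2.4/n$. When $p$, $n_0$ and $n_1$ grow proportionally, as in \cite{ZD}, the bias is at most $\exp\{-(\frac12-o(1))\,p\log n\}$, uniformly in the class means.

\section{Unknown Covariance}\label{sec:unknown}

We next ask whether unbiased estimation at $c=0$ remains possible when $\bS$ is unknown.

\begin{theorem}\label{t5}
Let $c=0$.
\begin{enumerate}
\item[(a)] Suppose that $\bS=\varsigma^2\bS_0$, with $\bS_0$ known and $\varsigma$ unknown, and that $n\ge3$. The classifier does not depend on $\varsigma$. Its error has an estimator that is unbiased for all $(\bmu,\varsigma)$ if and only if $p$ is even.
\item[(b)] Suppose that $n\ge p+2$ and that $\bS$ is replaced in (\ref{W}) by the pooled sample covariance matrix. Then none of $\e_0$, $\e_1$, $\e$ has an unbiased estimator, for any $p$. This holds even if the estimator may use the true $\bS$. $\blacksquare$
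\end{enumerate}
\end{theorem}

Thus, for Fisher's rule, no refinement of the corrections in \cite{McL,Tonda} can be exactly unbiased at any sample size.

\section{Examination of the Bias and RMS Expressions}

For a balanced sample with $c=0$ and $\delta=0$, the true error is $1/2$ and (\ref{bias}) becomes
\[
\Bias[\he^U|\bmu]=-\frac{\sin(\pi p/2)}\pi\int_0^{1/\sqrt n}\frac{u^{p-1}}{1+u^2}\,du .
\]
For $p=1,2,3$ this gives $-\arctan(n^{-1/2})/\pi$, $0$, and $(n^{-1/2}-\arctan n^{-1/2})/\pi$. Integrating (\ref{closed}) directly against the density of $\hd$ gives the same three values.

Table~\ref{tab} lists balanced sample sizes at which (\ref{crms}) guarantees an RMS below $0.05$ for all $\bmu$, together with the bound (\ref{cbias}). It also shows the sizes reported in \cite[Table~1]{ZD} for the conditional RMS of the Bayesian MMSE estimator. Those come from finite-sample approximations, with a prior centered at the true means and weighted equally with the sample. The Bayesian estimator needs fewer points at $p=8$. From $p=16$ on, $\he^C$ needs fewer, although it uses no prior.

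\begin{table}[ht]
\centering
\caption{Sample size $n$ for a conditional RMS below $0.05$.}\label{tab}
\begin{tabular}{lccccc}
\hline\hline
&$p=8$&$p=16$&$p=32$&$p=64$&$p=128$\\\hline
Bayesian MMSE \cite{ZD}&158&284&538&1044&2056\\
$\he^C$, from (\ref{crms})&258&242&236&232&232\\
Bias bound for $\he^C$&$10^{-6}$&$10^{-12}$&$10^{-24}$&$10^{-47}$&$10^{-95}$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

For LDA with known covariance, the conditional bias of error estimation can be removed exactly when the dimension is even and the threshold is zero, and never with finite RMS. At zero threshold it can be made negligible for either parity, once $p$ and $n$ are moderately large, by a closed-form estimator whose RMS bound does not grow with $p$. Estimating the full covariance matrix in the classifier rules out exact unbiasedness at that threshold.

We have not settled existence for the pooled-covariance rule with $c\ne0$, and we do not claim that (\ref{cbias}) is the least bias attainable by a bounded estimator. An analogue of Theorem~\ref{t4} for the pooled-covariance rule would be of practical value.

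\section*{Appendix}

A linear change of coordinates reduces every statement to $\bS=\I$. Put $\bth=\bmu_0-\bmu_1$ and $\bd=\bar\x_0-\bar\x_1\sim N(\bth,\sigma^2\I)$, so that $\hd=|\bd|$. The \emph{reduced model} is the submodel $\bmu_0=n_1\bth/n$, $\bmu_1=-n_0\bth/n$, in which $\bd$ is sufficient. By symmetry, statements about one class are proved for class 0. The letter $C$ denotes positive constants that do not depend on $\bmu$.

\section*{Derivation of (\ref{closed})}

Let $L=n_0\hd$ and $G_m(y)=(1+L^{-1}\partial_y)^m\Phi(y)$. Laplace inversion gives
\[
\Phi^{(k)}(y)=\frac1{2\pi\ii}\int e^{z^2/2+yz}z^{k-1}dz
\]
along any vertical line with $\operatorname{Re}z>0$. Putting $z=\hd\zeta$ in (\ref{def}) gives $\he_0^U=G_{p-1}(-\hd/2)$, which is the first form. Since $\He_{m+1}(w)=w\He_m(w)-\He_m'(w)$, induction gives
\begin{equation}
G_m'(y)=L^{-m}\phi(y)\He_m(L-y).\label{Gprime}
\end{equation}
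Summing $G_{m+1}-G_m=L^{-1}G_m'$ gives the second form.

\section*{Proof of Theorem 1}

We write both expectations as contour integrals of one function. Let $\x\sim\Pi_0$. Given $\bd$, the vector $\x-(\bar\x_0+\bar\x_1)/2$ is Gaussian, with mean $\frac{n_1}n\bth+\frac{n_0-n_1}{2n}\bd$ and covariance $(1+\frac1n)\I$. Integrating first over this vector and then over $\bd$ gives
\begin{equation}
M(s)=E[e^{-sW}]=D(s)^{-p/2}\exp\Big(\lambda\frac{(1-s/n_0)^2}{D(s)}-\lambda\Big),\label{mgf}
\end{equation}
where $D(s)=-Q(s)=(1-s/n_0)(1+s/n_1)-\sigma^2s^2$.

The quadratic $D$ has roots $s_-<0<s_+<n_0$, and (\ref{mgf}) holds for $s_-<\operatorname{Re}s<s_+$. Moreover, $D(s)\in(-\infty,0]$ only for real $s$ outside $(s_-,s_+)$. With the principal branch, (\ref{mgf}) therefore continues $M$ analytically to the upper half-plane, where $M(s)=O(|s|^{-p})$ at infinity. Laplace inversion and conjugate symmetry give, for $0<s_0<s_+$,
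\begin{equation}
E[\e_0|\bmu]=P(W\le c)=\frac1\pi\operatorname{Im}\int_{s_0}^{s_0+\ii\infty}e^{cs}M(s)\frac{ds}s.\label{line}
\end{equation}

Now let $\zeta=\frac12+\ii t$ and $q=\zeta(1-\zeta)=\frac14+t^2$. Since $\hd^2/\sigma^2$ is noncentral chi-square,
\begin{equation}
E[e^{-q\hd^2/2}]=(1+\sigma^2q)^{-p/2}\exp\Big(-\frac{\lambda\sigma^2q}{1+\sigma^2q}\Big).\label{lap}
\end{equation}
Put $s=\zeta/(1+\zeta/n_0)$. Then $\operatorname{Re}s>0$, so $|e^{cs}|\le1$. The expected modulus of the integrand in (\ref{def}) is thus at most $C(1+t^2)^{-1}$. This proves the first claim and justifies Fubini's theorem below.

Substitution shows that
\[
D(s)=\frac{1+\sigma^2q}{(1+\zeta/n_0)^2},\qquad 1-\frac s{n_0}=\frac1{1+\zeta/n_0},\qquad \frac{ds}s=\frac{d\zeta}{\zeta(1+\zeta/n_0)}.
\]
As $\operatorname{Re}(1+\zeta/n_0)>0$, it follows that $M(s)=(1+\zeta/n_0)^pE[e^{-q\hd^2/2}]$. When $t$ runs from $0$ to $\infty$, $s$ runs along the upper semicircle $\Gamma$ from $s_0=n_0/(2n_0+1)$ to $n_0$. Here $s_0<s_+$ because $D(s_0)>0$. Hence
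\begin{equation}
E[\he_0^U|\bmu]=\frac1\pi\operatorname{Im}\int_\Gamma e^{cs}M(s)\frac{ds}s.\label{arc}
\end{equation}

By Cauchy's theorem, the path in (\ref{line}) may be replaced by $\Gamma$ followed by the upper side of $[n_0,\infty)$. The large connecting arc contributes nothing, since $|e^{cs}M(s)|=O(|s|^{-p})$ on it. On the upper side of $[n_0,\infty)$ we have $\arg D=-\pi$, so $D^{-p/2}=e^{\ii\pi p/2}Q^{-p/2}$. Subtracting (\ref{line}) from (\ref{arc}) gives (\ref{bias}). Finally, $Q(s)\ge\sigma^2s^2$ for $s\ge n_0$, which gives (\ref{oddbias}). $\blacksquare$

\section*{Proof of Theorem 2}

The first part of this proof is used again for Theorem~\ref{t5}. For a test point $\x\sim\Pi_0$, put
\[
\y_0=\frac{n_0\bar\x_0+\x}{n_0+1}-\bar\x_1,\qquad \z=\frac{\x-\bar\x_0}{n_0+1}.
\]
These vectors are independent, with $\y_0\sim N(\bth,\sigma_0^2\I)$ and $\z\sim N(\mathbf 0,v_0\I)$, where
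\[
v_i=\frac1{n_i(n_i+1)},\qquad\sigma_i^2=\sigma^2-v_i .
\]
We have $\bd=\y_0-\z$ and $\x-(\bar\x_0+\bar\x_1)/2=\y_0/2+(n_0+\frac12)\z$. Therefore
\begin{equation}
W=(n_0+\tfrac12)\big(a^2|\y_0|^2-|\z-b\y_0|^2\big),\qquad a=\frac{n_0+1}{2n_0+1},\quad b=\frac{n_0}{2n_0+1}.\label{ball}
\end{equation}
By rotation invariance, $P(W>c\,|\y_0)=F_0(|\y_0|^2)$ for some function $F_0$. Defining $F_1$ symmetrically, we obtain
\begin{equation}
1-E[\e_i|\bmu]=E[F_i(|\y_i|^2)],\qquad \y_i\sim N(\bth,\sigma_i^2\I).\label{rep}
\end{equation}
Call a function on $(0,\infty)$ \emph{entire} if it is the restriction of an entire function.

\begin{lemma}\label{lem}
Suppose that the errors of a classification rule satisfy (\ref{rep}), with $F_0,F_1$ bounded and continuous on $(0,\infty)$. If $\e_0$ has an unbiased estimator, then $F_0$ is entire. If $\e$ has an unbiased estimator, then $F_0$ is entire when $n_0<n_1$, and $\alpha_0F_0+\alpha_1F_1$ is entire when $n_0=n_1$.
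\end{lemma}

\noindent\emph{Proof.} Let $s>\sigma_0$ and $\bw\sim N(\bth,s^2\I)$, and suppose that $E|f(\bw)|<\infty$ for all $\bth$. Let $\tilde f$ be the convolution of $f$ with the $N(\mathbf0,(s^2-\sigma_0^2)\I)$ density, so that $E\tilde f(\y_0)=Ef(\bw)$. For arguments in a compact subset of $\mathbb C^p$, the convolution kernel is dominated by $Ce^{-|\bw|^2/(2s^2)}$. Hence $\tilde f$ is entire on $\mathbb C^p$.

Work in the reduced model and let $\he$ be the unbiased estimator. Apply the preceding remark to $f(\bd)=1-E[\he|\bd]$ with $s=\sigma$. When $n_0<n_1$ we have $\sigma_1>\sigma_0$, so it also applies to $F_1(|\cdot|^2)$ with $s=\sigma_1$. In each case of the lemma, the function $F$ in question then satisfies $EF(|\y_0|^2)=EG(\y_0)$ for all $\bth$, with $G$ entire on $\mathbb C^p$. Completeness of the Gaussian location family and continuity give $F(|\y|^2)=G(\y)$ for real $\y\ne\mathbf0$. With $\be_1$ the first coordinate vector, $G(r\be_1)$ is thus an even entire function of $r$, and hence an entire function of $r^2$. $\square$

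\medskip
Let $\rho=\rho(t)=a^2t-c/(n_0+\frac12)$. Integrating the density of $\z$ over the ball in (\ref{ball}) gives $F_0(t)=\max\{\rho,0\}^{p/2}K(t)$, where
\[
K(t)=(2\pi v_0)^{-p/2}\int_{|\bw|<1}\exp\Big(-\frac{b^2t+\rho|\bw|^2}{2v_0}\Big)\cosh\Big(\frac{b\sqrt{t\rho}\,w_1}{v_0}\Big)d\bw .
\]
The function $K$ is entire, and it is positive at the zero $t_0$ of $\rho$.

(a) If $c>0$, then $F_0$ vanishes on $(0,t_0]$ and is positive afterwards, so it is not real-analytic on $(0,\infty)$. If $c\le0$, then $F_0$ is real-analytic there, and $F_0^2=\rho^pK^2$. For odd $p$ the right side has a zero of odd order at $t_0$, so $F_0$ is not entire. Lemma~\ref{lem} now gives necessity, and Theorem~\ref{t1} gives sufficiency.

(b) Sufficiency follows from (a). Conversely, suppose that $\e$ has an unbiased estimator, and assume by symmetry that $n_0\le n_1$.

If $n_0<n_1$, then $F_0$ is entire, so $p$ is even and $c\le0$. Then $\e_0$ has an unbiased estimator. By subtraction so does $\e_1$, and (a) gives $c\ge0$.

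If $n_0=n_1$, then $\alpha_0F_0+\alpha_1F_1$ is entire. For $c\ne0$ this is impossible, since exactly one of $F_0,F_1$ is real-analytic on $(0,\infty)$. So $c=0$ and $F_0=F_1$, and $p$ must be even.

(c) The pair of sample means is complete and sufficient. Every unbiased $\he$ therefore satisfies $E[\he|\bar\x_0,\bar\x_1]=\he^U$. Since $\e$ depends on the sample only through these means, Jensen's inequality gives minimality. By (\ref{closed}), $\he^U$ is bounded away from $\hd=0$, and as $\hd\to0$,
\[
\hd^{\,p-1}\he^U\to\phi(0)\He_{p-2}(0)\big(\alpha_0n_0^{1-p}+\alpha_1n_1^{1-p}\big)\ne0 .
\]
The density of $\hd$ is of exact order $\hd^{\,p-1}$ near zero. So the $r$th moment is finite exactly when $r(p-1)<p$. $\blacksquare$

\section*{Proof of Theorem 3}

Put $\bvt=\bth/\sigma$, so that $\lambda=|\bvt|^2/2$ and $\bd/\sigma\sim N(\bvt,\I)$. Both roots of $Q$ lie below $n_0$. Hence $(1-s/n_0)^2/Q(s)$ increases from $0$ to $n_1/(n_0(n+1))$ on $[n_0,\infty)$. Applying (\ref{lap}) and (\ref{bias}) to both classes gives
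\begin{equation}
\begin{aligned}
E[\he^U|\bmu]&=\int e^{-w\lambda}m_1(dw),\\
E[\e-\he^U|\bmu]&=\sin\frac{\pi p}2\int e^{-w\lambda}m_2(dw).
\end{aligned}\label{mix}
\end{equation}
Here $m_1$ is a finite signed measure on $[\sigma^2/(4+\sigma^2),1]$, and $m_2$ is a finite positive measure with support $[1,1+\gamma]$.

\emph{Upper bounds.} Let $\kappa=0$ for even $p$ and $\kappa=\gamma$ for odd $p$. As a function of $\bvt$, $e^{-w\lambda}$ is the characteristic function of $N(\mathbf0,w\I)$. So (\ref{mix}) yields
\[
E[\e|\bmu]=\int\cos(\bxi^T\bvt)\,g(\bxi)\,d\bxi,\qquad |g(\bxi)|\le Ce^{-|\bxi|^2/(2(1+\kappa))}.
\]
For $A\ge1$, consider the estimator
\[
\he=\int_{|\bxi|\le A}e^{|\bxi|^2/2}\cos(\bxi^T\bd/\sigma)\,g(\bxi)\,d\bxi .
\]
Its expectation is the previous integral restricted to $|\bxi|\le A$. Therefore
\[
|\Bias[\he|\bmu]|\le CA^pe^{-A^2/(2(1+\kappa))},\qquad |\he|\le CA^pe^{\kappa A^2/(2(1+\kappa))}.
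\]
The first bound equals $\tau$ for some $A^2=(2(1+\kappa)+o(1))\log(1/\tau)$. The second then gives both upper bounds.

\emph{Lower bound.} Let $p$ be odd, and let $\he$ have absolute bias at most $\tau$ and RMS at most $R$ for all $\bmu$. In the reduced model put $f(\bd)=E[\he-\he^U|\bd]$. By Theorem~\ref{t1}, $E[|f|\,|\bvt]\le R+C$.

Fix $0<\nu<\gamma$ and draw $\bvt\sim N(\mathbf0,\I/\nu)$. We bound $J=|E[f(\bd)\cos(A\vartheta_1)]|$ in two ways. The posterior of $\vartheta_1$ is Gaussian with variance $1/(1+\nu)$, so conditioning on $\bd$ gives
\[
J\le(R+C)e^{-A^2/(2(1+\nu))}.
\]
Conditioning on $\bvt$ and using (\ref{mix}) gives
\[
J\ge\int\Big(\frac\nu{\nu+w}\Big)^{p/2}e^{-A^2/(2(\nu+w))}m_2(dw)-\tau\ge C_\nu e^{-A^2/(2(1+\gamma))}-\tau .
\]
Here $C_\nu>0$ because $m_2$ has mass on $[1+\gamma-\nu,1+\gamma]$. For small $\tau$, choose $A$ so that the last expression equals $\tau$. Then $R+C\ge C_\nu'\,\tau^{-(\gamma-\nu)/(1+\nu)}$ with $C_\nu'>0$. Since $\nu$ is arbitrarily small, the result follows. $\blacksquare$

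\section*{Proof of Theorem 4}

For $p=1$ clipping has no effect, and (\ref{oddbias}) implies (\ref{cbias}). Let $m=p-1\ge1$, and write $\He_m^-=\max\{-\He_m,0\}$.

\emph{Bias.} We have $G_m(-\infty)=0$ and $G_m(\infty)=1$. The distance from $G_m(y)$ to $[0,1]$ is thus at most the integral of the negative part of $G_m'$. By (\ref{Gprime}),
\[
|\he_0^C-\he_0^U|\le L^{-m}\int\phi(L-w)\He_m^-(w)\,dw .
\]
The density of $n_0\bd$ is at most $(2\pi N_0)^{-p/2}$. So $L=|n_0\bd|$ has density at most $\omega_pN_0^{-p/2}L^m$, where $\omega_p=2^{1-p/2}/\Gamma(p/2)$. The powers of $L$ cancel, leaving
\[
E|\he_0^C-\he_0^U|\le\omega_pN_0^{-p/2}\int\Phi(w)\He_m^-(w)\,dw .
\]
We use two classical facts. The zeros of $\He_m$ are smaller than $2\sqrt m$, and $|\He_m(w)|\le\sqrt{m!}\,e^{w^2/4}$ for real $w$ \cite{Ind}. Since $\Phi(w)\le\frac12e^{-w^2/2}$ for $w\le0$, the last integral is at most
\[
\sqrt{m!}\,\Big(\frac{\sqrt\pi}2+\int_0^{2\sqrt m}e^{w\sqrt m/2}dw\Big)\le2.1\sqrt{m!}\,\frac{e^m}{\sqrt m}.
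\]
The duplication formula gives
\[
\omega_p^2\,m!=\frac{2\,\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2)}\le\sqrt{2p/\pi}.
\]
Also $(2p/\pi)^{1/4}/\sqrt m\le1.07$ for $p\ge2$. Hence $E|\he_0^C-\he_0^U|\le0.83\,e^pN_0^{-p/2}$. Adding (\ref{oddbias}) proves (\ref{cbias}).

\emph{RMS.} We compare $\he_0^C$ with $\tilde\e=\Phi(-\hd/2+m/L)$. The Fourier transforms of $G_m'(y)$ and $\phi(y+m/L)$ are $(1+\ii t/L)^me^{-t^2/2}$ and $e^{\ii tm/L-t^2/2}$. Let $h=m/L^2$. Since $|\log(1+\ii u)-\ii u|\le u^2/2$ for real $u$, the transforms differ by at most $(e^{ht^2/2}-1)e^{-t^2/2}$. For $h<1$, Fourier inversion gives
\[
|\he_0^U-\tilde\e|\le\frac1\pi\int_0^\infty\big(e^{-(1-h)t^2/2}-e^{-t^2/2}\big)\frac{dt}t=\frac1{2\pi}\log\frac1{1-h}.
\]
By convexity, this is at most $h$ when $h\le0.995$. Clipping does not increase the distance to $\tilde\e$, and it keeps that distance at most 1. Thus, for all $h$,
\begin{equation}
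|\he_0^C-\tilde\e|\le1.01\,m/L^2.\label{near}
\end{equation}

With $\bu=\bd/\hd$, the true error is $\e_0=\Phi(-\hd/2+\bu^T(\bar\x_0-\bmu_0))$. We use the second-order Stein identity \cite{Stein,BZ}: if $\bxi\sim N(\mathbf0,\I)$, and a vector field $\mathbf f$ and its weak derivatives are square integrable, then
\[
E(\bxi^T\mathbf f-\operatorname{div}\mathbf f)^2=E|\mathbf f|^2+E\operatorname{tr}[(\nabla\mathbf f)^2].
\]
Apply it given $\bar\x_1$, with $\bxi=\sqrt{n_0}(\bar\x_0-\bmu_0)$ and $\mathbf f=\bu$. The derivative $\nabla\mathbf f=(\I-\bu\bu^T)/(\sqrt{n_0}\,\hd)$ is square integrable for $p\ge3$. As $\phi\le(2\pi)^{-1/2}$, we get
\begin{equation}
E(\tilde\e-\e_0)^2\le\frac1{2\pi}E\Big(\bu^T(\bar\x_0-\bmu_0)-\frac mL\Big)^2=\frac1{2\pi}\Big(\frac1{n_0}+m\,E L^{-2}\Big).\label{stein}
\end{equation}
Finally, $L^2/N_0$ is noncentral chi-square, and so is stochastically at least $\chi_p^2$. Hence
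\[
EL^{-2}\le\frac1{(p-2)N_0},\qquad EL^{-4}\le\frac1{(p-2)(p-4)N_0^2}.
\]
Minkowski's inequality, (\ref{near}) and (\ref{stein}) give (\ref{crms}). The triangle inequality gives the bounds for $\he^C$. $\blacksquare$

\section*{Proof of Theorem 5}

(a) Necessity follows from Theorem~\ref{t2}. Let $p$ be even. Let $U$ be the squared distance between the sample means divided by the within-class sum of squares, both in the metric $\bS_0^{-1}$. Then $U=\hd^2/\chi_f^2$, with $f=p(n-2)$ and the denominator independent of $\hd$. Shifting the variable in the chi-square density shows that, for $q>0$,
\[
E\big[(1-qU)^{f/2-1}\mathbf 1\{qU<1\}\,\big|\,\hd\big]=e^{-q\hd^2/2}.
\]
In (\ref{def}), replace $e^{-q\hd^2/2}$, where $q=\zeta(1-\zeta)$, by this nonnegative function of $U$. By Fubini's theorem, the resulting estimator is integrable and has the same expectation as $\he_0^U$. Do the same for class 1.

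(b) For $p=1$ the rule is that of Theorem~\ref{t2}, so let $p\ge2$. Put $k=n-p\ge2$. The pooled scatter matrix $\mathbf S$ is Wishart with $n-2$ degrees of freedom, and it is independent of $(\y_0,\z)$. Up to a positive factor, (\ref{ball}) holds with the norm $\|\bw\|^2=\bw^T\mathbf S^{-1}\bw$. So (\ref{rep}) holds by rotation invariance.

Rescale $\z$ to be standard normal. The quadratic $a^2r^2\|\be_1\|^2-\|\z-br\be_1\|^2$ in $r$ has a unique positive root $R$, and
\[
F_0(v_0t)=F(t),\qquad\text{where } F(t)=P(R^2<t).
\]
We have $F_0=F_1$ when $n_0=n_1$. By Lemma~\ref{lem} and symmetry between the classes, it therefore suffices to show that $F$ is continuous and not entire.

Let $X=\|\z\|^2/\|\be_1\|^2$. Since $a+b=1$, the triangle inequality gives
\begin{equation}
X\le R^2\le X/(a-b)^2.\label{sand}
\end{equation}
Split off the first coordinate of $\z$ and of $\mathbf S$, and put
\[
\Lambda=S_{11}-\mathbf S_{12}\mathbf S_{22}^{-1}\mathbf S_{21},\qquad H=\z_2^T\mathbf S_{22}^{-1}\z_2,\qquad Z=\frac{z_1-\mathbf S_{12}\mathbf S_{22}^{-1}\z_2}{\sqrt{1+H}}.
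\]
By the standard Wishart decomposition \cite[Theorems 3.2.10 and 3.2.12]{Mui}, these variables are independent, with $\Lambda\sim\chi_{k-1}^2$, $Z\sim N(0,1)$, and $H$ distributed as a ratio $\chi^2_{p-1}/\chi^2_k$ of independent variables. Block inversion gives
\begin{equation}
X=(1+H)Z^2+\Lambda H,\qquad (\sqrt{1+H}\,Z-bR)^2+\Lambda H=a^2R^2.\label{root}
\end{equation}

We claim that, for both $\ell=k$ and $\ell=p$, we can write $R^2=\chi_\ell^2\,V$ with independent factors, where some negative moment of $V$ is infinite.

For $\ell=k$, (\ref{root}) shows that $R$ is homogeneous of degree one in $(Z,\sqrt\Lambda)$. So $V=R^2/(Z^2+\Lambda)$ is independent of $Z^2+\Lambda\sim\chi_k^2$. By (\ref{sand}), $V\le C(B+H)$, where $B=Z^2/(Z^2+\Lambda)$. For small $u$ we have $P(B<u)P(H<u)\ge Cu^{p/2}$, so $EV^{-p/2}=\infty$.

For $\ell=p$, note that $R$ is homogeneous of degree one in $\z$. So $V=R^2/|\z|^2$ is independent of $|\z|^2\sim\chi_p^2$. By (\ref{sand}), $V\le CY$, where $Y=X/|\z|^2$. Now $EX^{k/2}\ge E(\Lambda H)^{k/2}=\infty$ and $Y$ is independent of $|\z|$, so $EY^{k/2}=\infty$. Given $\z$, the reflection exchanging $\z/|\z|$ and $\be_1$ preserves the law of $\mathbf S$. Hence $Y$ and $1/Y$ have the same law, and $EV^{-k/2}=\infty$. This proves the claim.

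Take $\ell=\min(p,k)$. The claim gives
\begin{equation}
t^{-\ell/2}F(t)=C\,E\Big[V^{-\ell/2}\int_0^1w^{\ell/2-1}e^{-tw/(2V)}dw\Big].\label{cm}
\end{equation}
Thus $F$ is continuous, and $F(t)\ge Ct^{\ell/2}$ for $t\le1$. On the other hand, $E(\Lambda H)^{-s}<\infty$ for $0<s<(\ell-1)/2$. By (\ref{sand}), (\ref{root}) and Markov's inequality,
\[
F(t)\le P(Z^2<t)\,P(\Lambda H<t)=O(t^{\ell/2-1/4})\qquad(t\to0).
\]

Suppose that $F$ is entire. Its order of vanishing at zero is an integer in $[\ell/2-1/4,\ell/2]$, so it equals $\ell/2$. The left side of (\ref{cm}) is then entire as well. Differentiate (\ref{cm}) $j$ times and let $t\downarrow0$. Monotone convergence gives $EV^{-\ell/2-j}<\infty$ for every $j$, which contradicts the claim. $\blacksquare$

\end{document}
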